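# Minimax estimation of a normal variance with the mean in an ellipsoid: quadratic estimators for every radius, arbitrary estimators for small radius

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate the common variance of independent observations $y_j\sim N(\mu_j,\sigma^2)$ under the loss $(\hat\sigma^2/\sigma^2-1)^2$, given that $\sum\lambda_j\mu_j^2\le r\sigma^2$. Fujioka found the minimax member of a class of quadratic forms indexed by a number $x$, assuming $x\le2/\sum\lambda_j^{-1}$ and a balance condition on the $\lambda_j$. We remove both assumptions. We also give in closed form the minimax estimator among all quadratic estimators, for every ellipsoid. Its value of $x$ always lies outside the earlier range. It is minimax among all estimators exactly when the ellipsoid is a ball. For any $\lambda_j$ and sufficiently small $r$, we find an estimator which is exactly minimax among all estimators. Finally, as the quadratic minimax risk tends to zero, the worst ratio of that risk to the unrestricted one tends to the Ibragimov–Hasminskii constant.

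*Mathematics Subject Classification*: Primary 62C20; Secondary 62G08.
*Key words and phrases*: least favourable prior, quadratic estimator, residual variance, scale equivariance.

## 1. Introduction

Let $y_1,\dots,y_n$ be independent, with $y_j$ distributed as $N(\mu_j,\sigma^2)$. We wish to estimate $\sigma^2$ under the loss $(\hat\sigma^2/\sigma^2-1)^2$ when the unknown parameters satisfy

$$\sum_{j=1}^n\lambda_j\mu_j^2\le r\sigma^2. \tag{1}$$

Here $0<\lambda_1\le\cdots\le\lambda_n$ and $r>0$ are given. The model comes from spline smoothing, where (1) bounds the roughness of the regression curve relative to the noise; see Speckman [13].

Buckley-Eagleson-Silverman [1] obtained the minimax estimator among nonnegative quadratic forms which are unbiased at $\mu=0$, and Fujioka [6] made their solution explicit. Fujioka [7] then introduced, for fixed $x\ge0$, the class $\mathcal C_x$ of estimators

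$$\hat\sigma^2(x;q)=\frac{\sum q_jy_j^2}{\sum q_j(1+x/\lambda_j)},\qquad q\in[0,\infty)^n,\ q\ne0. \tag{2}$$

His main result, Theorem 2 of [7], gives the minimax member of $\mathcal C_x$ provided that

$$0<x\le\frac2{\sum\lambda_l^{-1}},\qquad \sum_l\lambda_l^{-1}\ge\max_i\,(\lambda_n-\lambda_i)\sum_{l\ne i}\lambda_l^{-2},\qquad \Big(\sum_l\lambda_l^{-1}\Big)^2\ge4\sum_{l<n}\lambda_l^{-2}. \tag{3}$$

For $r>0$ he determined the best $x$ only in the case of a ball.

Among related works, Hall-Marron [8] studied optimal rates for the variance in nonparametric regression, and Witkovský [14] treated a modified minimax criterion for quadratic estimators of variance components. Donoho-Nussbaum [5] found asymptotically minimax quadratic estimators of a quadratic functional. Exact minimax estimators on small parameter sets were obtained in other problems by Casella-Strawderman [2] and DasGupta [3]. Kortbi-Marchand [11] used spherical boundary priors to estimate the mean when $|\mu|/\sigma$ is bounded.

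In §2 we formulate the problems. In §3 we show, for all $n$, $\lambda_j$ and $r$, that the unique minimax quadratic estimator is

$$\delta_Q=\frac{\sum q_j^*y_j^2}{2+\sum q_j^*},\qquad q_j^*=\min\Big\{\frac{4\lambda_j}{r+4\lambda_j},\ \kappa\Big\},$$

with an explicit constant $\kappa$. Its maximum risk is strictly smaller than that of every estimator covered by Theorem 2 of [7]. In §4 we solve the problem in $\mathcal C_x$ for every $x\ge0$, in terms of three scalars and without any of the conditions (3).

In §5 all estimators are admitted. We prove that $\delta_Q$ remains minimax if and only if $\lambda_1=\lambda_n$. We also find an exactly minimax estimator when $r$ is at most an absolute constant times the smallest gap among $0$ and the distinct $\lambda_j\le4\lambda_1$. Beyond that range the unrestricted minimax risk of a nonspherical ellipsoid is not determined here. Among the special cases of §6, however, we give a sharp bound for the inefficiency of $\delta_Q$ as its maximum risk tends to zero, uniformly over all ellipsoids.

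## 2. The minimax problems

Put $\theta=\mu/\sigma$ and $s_j=r/\lambda_j$. Then $Z=y/\sigma$ is distributed as $N(\theta,I_n)$, and (1) says that $\theta$ lies in $K=\{\theta:\sum\theta_j^2/s_j\le1\}$. Let $\overline M(\delta)$ be the supremum under (1) of the risk of an estimator $\delta$. We write $M_*$ for the infimum of $\overline M$ over all estimators, and $M_Q$ for its infimum over all *quadratic estimators*, that is, polynomials in $y$ of degree at most two. A risk which depends on $\theta$ only is written $R(\delta,\theta)$.

For a symmetric matrix $A$ we have

$$R(y'Ay,\theta)=(\operatorname{tr}A+\theta'A\theta-1)^2+2\operatorname{tr}A^2+4\theta'A^2\theta. \tag{4}$$

If $A=\operatorname{diag}(a_1,\dots,a_n)$, this is convex in $(\theta_1^2,\dots,\theta_n^2)$. As in [1, 7], its maximum over $K$ is therefore attained at one of the points $\theta^{(0)}=0$ and $\theta^{(j)}=\sqrt{s_j}\,\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. With $b_a=1-\sum a_j$, the risks at these points are

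$$R_0(a)=b_a^2+2\sum a_l^2,\qquad R_j(a)=R_0(a)+s_ja_j\{(s_j+4)a_j-2b_a\}. \tag{5}$$

For a probability vector $p=(p_0,\dots,p_n)$, the function $\overline R_p=\sum p_jR_j$ is strictly convex in $a$, and

$$\frac{\partial\overline R_p}{\partial a_j}=4a_j+2p_js_j\{(s_j+4)a_j-b_a\}-2b_a+2\sum_{l=1}^np_ls_la_l. \tag{6}$$

To deal with arbitrary estimators, let $V=|Z|^2$ and $U=Z/|Z|$. Let $\mathrm E_0$ denote expectation at $\theta=0$, under which $V$ and $U$ are independent. For a probability measure $\pi$ on $K$ and a unit vector $u$, define

$$L_\pi(z)=\int e^{\theta'z-|\theta|^2/2}\,\pi(d\theta),\qquad G_k^\pi(u)=\mathrm E_0\{V^kL_\pi(\sqrt V\,u)\}.$$

The equivariant estimator $\delta_\phi(y)=|y|^2\phi(y/|y|)$ has average risk

$$\int R(\delta_\phi,\theta)\,\pi(d\theta)=1+\mathrm E_0\{\phi(U)^2G_2^\pi(U)-2\phi(U)G_1^\pi(U)\}. \tag{7}$$

This is minimized by $\phi=G_1^\pi/G_2^\pi$. Denote the minimum by $B(\pi)$. The next lemma is an instance of the classical invariance principle (Kiefer [10]); we include a direct proof.

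LEMMA 1. *For every probability measure $\pi$ on $K$, $M_*\ge B(\pi)$.*

PROOF. Let $\theta\sim\pi$, and let $f$ be the resulting density of $Z$. Independently, give $\eta=\sigma^{-2}$ the density proportional to $\eta^{-1}e^{-\varepsilon|\log\eta|}$. Given $y$, the variable $V=\eta|y|^2$ has density proportional to

$$v^{n/2-1}f(\sqrt v\,U)\exp\big\{\varepsilon\big|\log|y|^2\big|-\varepsilon\big|\log v-\log|y|^2\big|\big\}.$$

The last factor lies between $e^{-\varepsilon|\log v|}$ and $e^{\varepsilon|\log v|}$. The least posterior loss is $1-\mathrm E(V\mid y)^2/\mathrm E(V^2\mid y)\in[0,1]$. As $\varepsilon\to0$, it thus converges for each $U$, uniformly in $|y|$, to $1-G_1^\pi(U)^2/\{G_0^\pi(U)G_2^\pi(U)\}$. Since $U$ has density $G_0^\pi$ with respect to the uniform distribution, the Bayes risks converge to $B(\pi)$. Each of them is a lower bound for $M_*$. ∎

## 3. Minimax solution among quadratic estimators

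Define

$$c_j=\frac4{s_j+4}=\frac{4\lambda_j}{r+4\lambda_j},\qquad \kappa=\min_{1\le k\le n}\frac{2+\sum_{j\le k}c_j^2}{2+\sum_{j\le k}c_j},$$

and put $q_j^*=\min(c_j,\kappa)$ and $S=2+\sum q_j^*$.

THEOREM 1. *For all $0<\lambda_1\le\cdots\le\lambda_n$ and $r>0$, the unique minimax quadratic estimator is $\delta_Q=\sum q_j^*y_j^2/S$, and*

$$M_Q=2\kappa/S.$$

*The estimator $\delta_Q$ belongs to $\mathcal C_x$ exactly when $x$ equals*

$$x^*:=\frac2{\sum q_j^*/\lambda_j},$$

*and $x^*>2/\sum\lambda_j^{-1}$.*

PROOF. Since $0<c_1\le\cdots\le c_n<1$, we have

$$2(v-1)+\sum_j c_j(v-c_j)_+=\max_{0\le k\le n}\Big\{2(v-1)+\sum_{j\le k}c_j(v-c_j)\Big\}.$$

The zero of a maximum of increasing affine functions is the least of their zeros, which here is $\kappa$. Hence $0<\kappa<1$ and

$$2(1-\kappa)=\sum c_j(\kappa-c_j)_+=\sum q_j^*(\kappa-q_j^*),\qquad\text{so that}\qquad 2+\sum q_j^{*2}=\kappa S. \tag{8}$$

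Let $a^*=q^*/S$. Then $b_{a^*}=2/S$, and (5) and (8) give

$$R_0(a^*)=\frac{2\kappa}S,\qquad R_j(a^*)-R_0(a^*)=\frac{s_j(s_j+4)}{S^2}\,q_j^*(q_j^*-c_j)\le0. \tag{9}$$

Thus $\overline M(\delta_Q)=2\kappa/S$.

For the lower bound put $p_j^*=(\kappa-c_j)_+/s_j$ for $1\le j\le n$. From $1/s_j=c_j/\{4(1-c_j)\}$ and (8) we obtain

$$\sum_{j=1}^np_j^*\le\frac{\sum c_j(\kappa-c_j)_+}{4(1-\kappa)}=\frac12. \tag{10}$$

So $p_0^*=1-\sum_{j\ge1}p_j^*$ completes a probability vector $p^*$. If $j\ge1$ and $p_j^*>0$, then $q_j^*=c_j$. Therefore $\overline R_{p^*}(a^*)=2\kappa/S$, and (6) and (8) yield

$$S\,\frac{\partial\overline R_{p^*}}{\partial a_j}(a^*)=4q_j^*+4(\kappa-q_j^*)-4+4(1-\kappa)=0.$$

By strict convexity,

$$\overline R_{p^*}(a)>2\kappa/S\qquad\text{for all }a\in\mathbf R^n,\ a\ne a^*. \tag{11}$$

Now consider a general quadratic estimator. If its linear or constant part is nonzero, its risk at $\mu=0$ is unbounded as $\sigma\to0$. If it is $y'Ay$ with $A$ not diagonal, deleting the off-diagonal entries strictly reduces (4) at every $\theta^{(j)}$. With (11), this proves minimaxity and uniqueness.

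Finally, $\delta_Q\in\mathcal C_x$ means $\sum a_j^*(1+x/\lambda_j)=1$, that is, $x=x^*$. The inequality for $x^*$ follows from $q_j^*<1$. ∎

REMARK 1. By (10), the least favourable prior for quadratic estimators puts at least half of its mass at $\mu=0$. The restriction on $x$ in (3) ensures that the risk at $\mu=0$ can be ignored. This is why that restriction excludes the best value of $x$.

## 4. Minimax solution for every $x\ge0$

Let $b\ge0$ and $\gamma\ge0$, not both zero, and let $\tau\in\mathbf R$. For $1\le j\le n$ define

$$d_j=\sqrt{b^2+\gamma(1+4/s_j)},\qquad h_j=\frac{b+d_j}{s_j+4},$$

$$q_j=\min\Big\{h_j,\ \Big(1+\frac\tau{\lambda_j}\Big)_+\Big\},\qquad p_j=\frac{2(1+\tau/\lambda_j-h_j)_+}{s_jd_j}. \tag{12}$$

Write $\zeta=\sum p_js_jq_j$. The three scalars are to satisfy

$$b=x\sum_{j=1}^n\frac{q_j}{\lambda_j},\qquad 2\tau=x(2-b+\zeta),\qquad \sum_{j=1}^np_j\le1\ \text{ with equality if }\gamma>0. \tag{13}$$

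THEOREM 2. *Let $0<\lambda_1\le\cdots\le\lambda_n$, $r>0$ and $x\ge0$ be arbitrary.*

(i) *The system (13) has a solution. For every solution, $\hat\sigma^2(x;q)$ with $q$ given by (12) is the unique minimax member of $\mathcal C_x$. Its maximum risk is $2/\sum q_j(1+x/\lambda_j)$.*

(ii) *If $x<x^*$, then $\tau\ge0$, and for some $0\le k\le n$ we have $q_j=h_j$ for $j\le k$ and $q_j=1+\tau/\lambda_j$ for $j>k$. If $x<2/\sum(c_j/\lambda_j)$, then also $\gamma>0$.*

(iii) *If $x>x^*$, then $\tau<0$ and $\gamma=0$, so that $q_j=\min\{bc_j/2,\ (1+\tau/\lambda_j)_+\}$.*

PROOF. (i) For $q\in[0,\infty)^n$ put $b(q)=x\sum q_j/\lambda_j$ and $\ell(q)=\sum q_j+b(q)$. Let

$$N_0=b(q)^2+2\sum q_l^2,\qquad N_j=N_0+s_jq_j\{(s_j+4)q_j-2b(q)\},\qquad N=\max_{0\le j\le n}N_j.$$

By (5), the maximum risk of $\hat\sigma^2(x;q)$ is $N/\ell^2$. We use the Lagrangian device of [1, 7], but keep the term $N_0$ in the maximum.

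Each $N_j$ is a positive definite quadratic form, so $N-4\ell$ has a unique minimizer $\tilde q$ on the orthant. On the ray through $q\ne0$, the minimum is $-4\ell(q)^2/N(q)$, attained at $\{2\ell(q)/N(q)\}q$. Hence $\tilde q\ne0$ spans the only ray minimizing $N/\ell^2$, and $N(\tilde q)=2\ell(\tilde q)$. The minimax risk is thus $2/\ell(\tilde q)$.

By the Kuhn–Tucker conditions, $q=\tilde q$ if and only if there is a probability vector $(p_0,\dots,p_n)$, carried by $\{j:N_j(q)=N(q)\}$, such that the derivatives $g_j=\partial(\sum p_iN_i-4\ell)/\partial q_j$ satisfy $g_j\ge0$ and $g_jq_j=0$. Differentiation gives

$$g_j=4(q_j-1-\tau/\lambda_j)+2p_js_j\{(s_j+4)q_j-b\}, \tag{14}$$

where $b$ and $\tau$ are given by the first two equations of (13).

Observe that $h_j$ is the positive root of $s_jh\{(s_j+4)h-2b\}=\gamma$, and the other root is nonpositive. So for $q_j\ge0$, the inequality $N_j\le N_0+\gamma$ is equivalent to $q_j\le h_j$. Equality holds exactly when $q_j=h_j$ or $q_j=\gamma=0$.

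Suppose that (12) and (13) hold, and put $p_0=1-\sum_{j\ge1}p_j$. Then $N=N_0+\gamma$, and $p$ is carried by the maximizing indices. If $p_j>0$, then $q_j=h_j$ and (14) vanishes, since $(s_j+4)h_j-b=d_j$. If $p_j=0$, then $q_j=(1+\tau/\lambda_j)_+$, so $g_j\ge0$ and $g_jq_j=0$. Thus $q=\tilde q$.

Conversely, take $q=\tilde q$ with its multipliers, and put $\gamma=N-N_0$. We have $b>0$ if $x>0$, and $\gamma>0$ if $x=0$. If $p_j>0$ and $q_j=0$ for some $j\ge1$, then $\gamma=0$, and we move this mass to $p_0$. This leaves $\tau$ unchanged and increases $g_j$, so the conditions still hold. After these moves, $p_j>0$ implies $q_j=h_j$ and $g_j=0$, while $p_j=0$ implies $q_j=(1+\tau/\lambda_j)_+\le h_j$. These relations are (12). Since $p_0>0$ forces $\gamma=0$, (13) holds too.

(ii) We first find the sign of $\tau$. It vanishes when $x=0$. Let $x>0$, $x\ne x^*$, and put $a=q/\ell$. Comparing (6) with (14), we obtain

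$$\ell\,\frac{\partial\overline R_p}{\partial a_j}(a)=g_j+\frac{4\tau}x\Big(1+\frac x{\lambda_j}\Big).$$

Now $\overline R_p(a)$ is the maximum risk of $\hat\sigma^2(x;q)$, and $a\ne a^*$. By Theorem 1 and convexity,

$$0>\overline R_p(a^*)-\overline R_p(a)\ge\nabla\overline R_p(a)\cdot(a^*-a)\ge\frac{4\tau}{x\ell}(x-x^*)\sum\frac{a_j^*}{\lambda_j}.$$

Hence $\tau$ has the sign of $x^*-x$.

If $x<x^*$, then $1+\tau/\lambda_j$ is positive and nonincreasing in $j$, whereas $h_j$ is nondecreasing in $j$. This gives the index $k$. If $\gamma=0$, then $b>0$ and $q_j\le bc_j/2$, so the first equation of (13) gives $x\ge2/\sum(c_j/\lambda_j)$.

(iii) We have shown that $\tau<0$. Hence all $q_j\le1$, and $b-2>\zeta\ge0$. If $\gamma>0$, then $\sum_{j\ge1}p_j=1$, and $p_j>0$ implies $s_jq_j>2b-4q_j\ge2b-4$. Averaging gives $\zeta>2b-4>2\zeta$, which is impossible. ∎

REMARK 2. Since $2/\sum\lambda_j^{-1}<2/\sum(c_j/\lambda_j)\le x^*$, the range of $x$ in (3) falls under (ii) with $\gamma>0$. In the notation of [7], $b=x\delta$, $\gamma=c^2r^2\delta^2$ and $h_j=\delta\lambda_ju_j(c)$. Thus the two-piece form found there needs no balance condition. The risk formula in (i) extends Proposition 2 of [7].

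## 5. Minimax solution among all estimators

Let $\nu_1<\cdots<\nu_m$ be the distinct values of the $\lambda_j$, with multiplicities $n_1,\dots,n_m$. Put $\rho_i=r/\nu_i$ and $\rho_0=0$, and write $y_{(i)}$ and $\theta_{(i)}$ for the corresponding blocks of coordinates.

We call $\delta_\phi$ *block invariant* if $\phi$ depends only on the quantities $w_i=|y_{(i)}|^2/|y|^2$. Its risk is then a function $R(\delta_\phi,t)$ of $t=(|\theta_{(i)}|^2)_{i\le m}$. The vector $t$ ranges over the simplex $T$ with vertices $t^{(0)}=0$ and $t^{(i)}=\rho_i\mathbf e_i$. For $\delta=\sum a_i|y_{(i)}|^2$ and a convex combination $t=\sum_{i=0}^m\alpha_it^{(i)}$, formula (4) gives

$$R(\delta,t)=\sum_{i=0}^m\alpha_iR(\delta,t^{(i)})-\sum_{0\le i<l\le m}\alpha_i\alpha_l(a_i\rho_i-a_l\rho_l)^2, \tag{15}$$

where $a_0\rho_0=0$.

Let $\pi_0$ be the point mass at $0$, and let $\pi_i$ be the uniform distribution on the sphere $\{\theta:t=t^{(i)}\}$. For a probability vector $p=(p_0,\dots,p_m)$ put $\pi_p=\sum p_i\pi_i$.

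Let $\xi_i$ be one coordinate of a uniform unit vector of $\mathbf R^{n_i}$, independent of $V$. Expansion in powers of $w$ shows, for all real $w$, that

$$F_{ki}(w):=\frac{\mathrm E_0\{V^k\cosh(\xi_i\sqrt{\rho_iwV})\}}{\mathrm E_0V^k}={}_1F_1\Big(\frac n2+k;\ \frac{n_i}2;\ \frac{\rho_iw}2\Big). \tag{16}$$

Since $\mathrm E_0V^2=(n+2)\mathrm E_0V$, the estimator minimizing (7) for $\pi_p$ is

$$\delta_p(y)=\frac{|y|^2}{n+2}\cdot\frac{p_0+\sum_{i=1}^mp_ie^{-\rho_i/2}F_{1i}(w_i)}{p_0+\sum_{i=1}^mp_ie^{-\rho_i/2}F_{2i}(w_i)}. \tag{17}$$

Let $\bar p$ be obtained by summing the weights $p_j^*$ of §3 within blocks, with $\bar p_0=p_0^*$. By (11),

$$\int R(\delta,\theta)\,\pi_{\bar p}(d\theta)\ge M_Q\qquad\text{for every }\delta=\sum a_i|y_{(i)}|^2. \tag{18}$$

THEOREM 3. *For every $r>0$, $M_*=M_Q$ holds if and only if $\lambda_1=\lambda_n$.*

PROOF. If $m=1$, then $\delta_{\bar p}$ is a multiple of $|y|^2$. Lemma 1 and (18) give $M_*\ge B(\pi_{\bar p})\ge M_Q$.

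Let $m\ge2$, and write $\delta_Q=\delta_\phi$ with $\phi=\sum a_iw_i$ and all $a_i>0$. By (9), a vertex with risk $M_Q$ satisfies $a_i\rho_i=4\rho_i/\{S(\rho_i+4)\}$. These numbers are distinct. So (15) shows that $R(\delta_Q,t)<M_Q$ unless $t$ is a vertex.

We claim that $\delta_Q\ne\delta_p$ for every $p$. If $p_0=1$, then $\delta_p=|y|^2/(n+2)$, whereas $\sum q_j^*/S<n/(n+2)$. Otherwise take $i\ge1$ with $p_i>0$, and another block $l$. Put $w_i=w$, $w_l=1-w$, and set the other $w$'s to zero. If $\delta_Q=\delta_p$, clearing the denominator in (17) gives an identity between entire functions of $w$ on $[0,1]$, and hence on $\mathbf R$.

Let $w\to\infty$. By (16), $|F_{kl}(1-w)|\le1$, since the hyperbolic cosine becomes a cosine. The power series $F_{1i}$ and $F_{2i}$ have positive coefficients, and the ratio of their $j$th coefficients is $(n+2)/(n+2+2j)\to0$. Thus $F_{2i}(w)\to\infty$ and $F_{1i}(w)/F_{2i}(w)\to0$. The identity forces $a_iw+a_l(1-w)\to0$, which is false. This proves the claim.

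Put $\psi_i=\phi G_2^{\pi_i}-G_1^{\pi_i}$ for $0\le i\le m$. The claim says that $0$ is not in the convex hull of these continuous, block invariant functions. Let $\psi$ be the element of the hull minimizing $\mathrm E_0\psi(U)^2$. Then $\mathrm E_0(\psi\psi_i)\ge\mathrm E_0\psi^2>0$ for every $i$. Uniformly on $T$,

$$R(\delta_{\phi-\varepsilon\psi},t)=R(\delta_Q,t)-2\varepsilon\Lambda(t)+O(\varepsilon^2),$$

where $\Lambda$ is continuous, and $\Lambda(t^{(i)})=\mathrm E_0(\psi\psi_i)$ by (7). On a neighbourhood of the vertices, $\Lambda$ is bounded below by a positive number. Off that neighbourhood, the supremum of $R(\delta_Q,\cdot)$ is less than $M_Q$. Hence $\overline M(\delta_{\phi-\varepsilon\psi})<M_Q$ for small $\varepsilon>0$. ∎

To prove minimaxity of (17), we compare it with a quadratic form. Put

$$s=\rho_1=\frac r{\lambda_1},\qquad\beta_i=\frac{p_i\rho_i}{n_i},\qquad\delta_p^\circ=\frac1{n+2}\sum_{i=1}^m(1-\beta_i)|y_{(i)}|^2.$$

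In the rest of this section, $C$ and the constants implied by $O(\cdot)$ are absolute.

LEMMA 2. *Let $s\le1$, and let $p$ be any probability vector. All partial derivatives of orders one and two of*

$$\Gamma(t)=(n+2)^2\{R(\delta_p,t)-R(\delta_p^\circ,t)\}$$

*are bounded on $T$ in absolute value by $Cs^2$. Moreover,*

$$\int R(\delta_p^\circ,\theta)\,\pi_p(d\theta)-B(\pi_p)\le\frac{Cs^4}{(n+2)^2}. \tag{19}$$

PROOF. Write $\|\cdot\|_k$ for the $L^k$ norm under $\mathrm E_0$, and put $\mathcal Eg(z)=z\cdot\nabla g(z)$. If $g$ and its gradient grow at most exponentially, integration by parts in $V$ gives

$$\mathrm E_0\{(V-n-2)Vg(Z)\mid U\}=\mathrm E_0\{V\,\mathcal Eg(Z)\mid U\}. \tag{20}$$

Let $L=L_{\pi_p}$, and define

$$D=(n+2)\delta_p(Z)-V,\qquad Q=V-(n+2)\delta_p^\circ(Z)=\int(\theta'Z)^2\,\pi_p(d\theta).$$

Both $D/V$ and $Q/V$ are functions of $U$. By (20),

$$D+Q=-V\,\frac{\mathrm E_0(VW\mid U)}{\mathrm E_0(V^2L\mid U)},\qquad W=\mathcal EL-QL.$$

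By symmetry of $\pi_p$, the functions $L$ and $\mathcal EL$ are the $\pi_p$-averages of

$$e^{-|\theta|^2/2}\cosh(\theta'Z)\qquad\text{and}\qquad e^{-|\theta|^2/2}\,\theta'Z\sinh(\theta'Z).$$

Here $\theta'Z$ is centred normal with variance at most $s$. Thus $L\ge e^{-1/2}$, and Taylor's formula and Minkowski's inequality give

$$\|Q\|_8\le Cs,\qquad\|L-1\|_8\le Cs,\qquad\|\mathcal EL-Q\|_4\le Cs^2.$$

Consequently $\|W\|_4\le Cs^2$. By the conditional Cauchy–Schwarz inequality and the independence of $V$ and $U$,

$$\|D+Q\|_4\le e^{1/2}\frac{\|V\|_4}{\|V\|_2}\|W\|_4\le Cs^2,\qquad\|D^2-Q^2\|_2\le Cs^3. \tag{21}$$

By (7), the left side of (19) equals $(n+2)^{-2}\mathrm E_0\{(D+Q)^2L\}$. This proves (19).

Next choose an index $j_i$ in each block, and let $L_t(z)=\prod_ie^{-t_i/2}\cosh(\sqrt{t_i}\,z_{j_i})$. A block invariant estimator has risk $\mathrm E_0\{(\delta(Z)-1)^2L_t\}$. Hence (20) gives

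$$\Gamma(t)=2\mathrm E_0\{(D+Q)\,\mathcal EL_t\}+\mathrm E_0\{(D^2-Q^2)L_t\}.$$

This is an entire function of $t\in\mathbf C^m$. Suppose that $\sum|t_i|\le3$. Comparing power series, we see that $|L_t|$ and $|\mathcal EL_t|$ are at most $e^{3/2}$ times the averages of $e^{\theta'z}$ and $\theta'z\,e^{\theta'z}$, respectively. The averages are over the vectors with $\theta_{j_i}=\pm|t_i|^{1/2}$ and all other coordinates zero. Since $|\theta|^2\le3$, both functions have $L^2$ norm at most $C$.

By (21), $|\Gamma(t)|\le Cs^2$ whenever $\sum|t_i|\le3$. On $T$ we have $\sum t_i\le1$, so Cauchy's estimates on unit discs in one or two coordinates finish the proof. ∎

Put $\nu_0=0$ and

$$\Delta=\min\{\nu_i-\nu_{i-1}:\ 1\le i\le m,\ \nu_i\le4\nu_1\}.$$

Thus $0<\Delta\le\lambda_1$, and $\Delta$ does not depend on multiplicities or on the $\lambda_j$ exceeding $4\lambda_1$.

THEOREM 4. *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that $r\le\varepsilon_0\Delta$, and let $p$ maximize the concave function $B(\pi_p)$ over probability vectors. Then the estimator $\delta_p$ in (17) is minimax among all estimators, and*

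$$M_*=B(\pi_p)=R(\delta_p,0).$$

*Moreover $p_0>0$, and $p_i=0$ whenever $\nu_i>4\nu_1$.*

PROOF. As in [2], we show that the Bayes rule has its largest risk on the support of the prior. Note that $s\le\varepsilon_0$. We take $\varepsilon_0$ small enough for each of the finitely many requirements below.

Write $B(\pi_p)=\sum p_i-\mathrm E_0\{(G_1^{\pi_p})^2/G_2^{\pi_p}\}$. By (7), the derivative of this expression in $p_i$ is $R(\delta_p,t^{(i)})$. Therefore

$$R(\delta_p,t^{(i)})\le B(\pi_p)\quad(0\le i\le m),\qquad\text{with equality if }p_i>0. \tag{22}$$

Put

$$\Phi(t)=(n+2)^2\{R(\delta_p,t)-R(\delta_p,0)\},\qquad f_i=\frac{\Phi(t^{(i)})}{\rho_i}\ \ (i\ge1),\qquad\bar\rho=\sum p_i\rho_i.$$

Then $0\le\beta_i\le\bar\rho\le s$. For $\delta_p^\circ$ we have $b_a=(2+\bar\rho)/(n+2)$, so (5) and Lemma 2 give

$$f_i=\rho_i-2\bar\rho-4\beta_i+O(s^2). \tag{23}$$

First we locate the support of $p$. Suppose that $p_0=0$. By (22) and (23),

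$$0\le\sum p_if_i\le-\bar\rho+O(s^2).$$

Thus $\bar\rho=O(s^2)$, and $f_i=\rho_i+O(s^2)$ for all $i$. If $p_i>0$, it follows that $2s\rho_i\ge\rho_if_i\ge\rho_1f_1\ge s^2/2$. Hence $\bar\rho\ge s/4$, a contradiction.

So $p_0>0$. By (22), $R(\delta_p,0)=B(\pi_p)$ and all $f_i\le0$, with equality when $p_i>0$. From $f_1\le0$ we get $6\bar\rho\ge s-O(s^2)$. Then (23) yields

$$f_i\le-s/20\qquad\text{whenever }0<\rho_i<s/4. \tag{24}$$

In particular $p_i=0$ when $\nu_i>4\nu_1$.

It remains to prove that $\Phi\le0$ on $T$. Let $t=\sum\alpha_it^{(i)}$ be a convex combination, and let $|\cdot|_1$ denote the sum of the absolute coordinates. Taylor's formula at $t$, Lemma 2 and Jensen's inequality give

$$\Big|\Gamma(t)-\sum_i\alpha_i\Gamma(t^{(i)})\Big|\le\frac{Cs^2}2\sum_i\alpha_i|t^{(i)}-t|_1^2\le Cs^2\sum_{i<l}\alpha_i\alpha_l(\rho_i+\rho_l)^2.$$

Put $v_i=(1-\beta_i)\rho_i$ and $v_0=0$. Applying (15) to $\delta_p^\circ$, we obtain

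$$\Phi(t)\le\sum_{i\ge1}\alpha_i\rho_if_i+\sum_{\rho_i>\rho_l}\alpha_i\alpha_lX_{il},\qquad X_{il}=Cs^2(\rho_i+\rho_l)^2-(v_i-v_l)^2. \tag{25}$$

The index $l=0$ is included in the second sum. We have $v_i-v_l\ge\rho_i-\rho_l-s\rho_i$, and there are three cases.

(a) If $\rho_l\le\rho_i/2$, then $v_i-v_l\ge\rho_i/4$. Hence $X_{il}\le\rho_i^2(4Cs^2-1/16)\le0$.

(b) If $\rho_l\ge s/4$, then $\nu_i<\nu_l\le4\nu_1$, so

$$\rho_i-\rho_l\ge\frac{r\Delta}{16\nu_1^2}\ge\frac{s^2}{16\varepsilon_0}.$$

Hence $X_{il}\le s^4\{4C-(1/(16\varepsilon_0)-1)^2\}\le0$.

(c) Otherwise $\rho_i/2<\rho_l<s/4$, and $X_{il}\le9Cs^3\rho_l$.

Combining these cases with (24), (25) and $f_i\le0$, we find

$$\Phi(t)\le\sum_{l:\ 0<\rho_l<s/4}\alpha_l\rho_l\,(9Cs^3-s/20)\le0.$$

Thus $\overline M(\delta_p)=B(\pi_p)$, and Lemma 1 shows that $\delta_p$ is minimax. ∎

## 6. Special cases

We discuss three cases: (a) small $r$, (b) large $r$, and (c) small minimax risk.

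### 6.1. The case (a): small $r$

Suppose that $\nu_2>4\nu_1$. Then $\Delta=\lambda_1$, and Theorem 4 applies for $r\le\varepsilon_0\lambda_1$, whatever the value of $n$. Only the term $i=1$ remains in each sum of (17). The weight $p_1=1-p_0$ equalizes the risks at $0$ and $t^{(1)}$, and (23) gives

$$p_1=\frac{n_1}{2n_1+4}+O(r/\lambda_1).$$

Without any condition on gaps, Lemma 1, (18) and (19) with $p=\bar p$ show that

$$0\le M_Q-M_*\le\frac{C\,(r/\lambda_1)^4}{(n+2)^2}\qquad\text{for }r\le\lambda_1,$$

with an absolute constant $C$.

### 6.2. The case (b): large $r$

The coefficients $a_j$ of a member of $\mathcal C_x$ satisfy $\max_ja_j/\lambda_j\ge1/(\sum\lambda_j+nx)$ and $b_a\le1$. By (4), its maximum risk is at least

$$\Big(\frac r{\sum\lambda_j+nx}-1\Big)_+^2.$$

For fixed $\lambda_j$ this tends to infinity with $r$, uniformly over the range of $x$ in (3). In contrast, $M_Q=2\kappa/S<1$ for every $r$. Hence the factor by which Theorem 1 reduces the maximum risk is unbounded.

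### 6.3. The case (c): $M_Q\to0$

For $A\ge0$, let $J(A)$ be the minimax mean squared error for estimating $h\in[-1,1]$ from $X\sim N(Ah,1)$. The Ibragimov–Hasminskii constant [9] is

$$C_{IH}=\sup_{A\ge0}\frac1{(1+A^2)J(A)}.$$

Donoho-Liu-MacGibbon [4] showed that $C_{IH}\le1.25$. The proof below uses the method of a hardest one-dimensional subproblem; compare [5, 9].

THEOREM 5. *With the supremum taken over all $n$, $\lambda_1,\dots,\lambda_n$ and $r$,*

$$\lim_{\eta\downarrow0}\ \sup\{M_Q/M_*:\ M_Q\le\eta\}=C_{IH}.$$

PROOF. Put $\omega_j=q_j^*/\kappa\in(0,1]$ and $I=\frac12\sum\omega_j^2$. By (8),

$$M_Q=\frac{\kappa^2}{1+\kappa^2I}. \tag{26}$$

For the upper bound, take any sequence of problems with $M_Q\to0$. Passing to a subsequence, we are in one of two cases.

- If $\kappa^2I\to A^2<\infty$, put $\varepsilon=\kappa$. Then $M_Q/\varepsilon^2\to1/(1+A^2)$.
- If $\kappa^2I\to\infty$, fix any $A>0$ and put $\varepsilon=A/\sqrt I$. Then $\varepsilon/\kappa\to0$ and $M_Q/\varepsilon^2\to1/A^2$.

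In both cases $\varepsilon\to0$ and $\varepsilon^2I\to A^2$.

Fix $0<\beta<1$. For $|h|\le\beta$ let $v=\varepsilon(1+h)$ and $\sigma^2=1-v$, and draw the $\mu_j$ independently from $N(0,v(1-\omega_j))$. Then $\sum\mu_j^2/s_j$ is distributed as $(v/\kappa)\sum_{j\ge1}p_j^*\chi_j^2$, with independent chi-square variables of one degree of freedom. By (10), its mean is eventually at most $(1+\beta)/2$, and its variance is at most $(v/\kappa)^2\max_{j\ge1}p_j^*$.

This variance tends to zero. In the first case the reason is that $p_j^*\le\kappa^2/\{4(1-\kappa)\}$, and in the second that $v/\kappa\to0$. Hence (1) holds with probability tending to one, uniformly in $h$.

Given an estimator $\delta$, let $\hat h$ be the point of $[-\beta,\beta]$ nearest to $(1-\delta)/\varepsilon-1$. Averaging over $\mu$, we get

$$\sup_{|h|\le\beta}\mathrm E_h(\hat h-h)^2\le\varepsilon^{-2}\,\overline M(\delta)+o(1),$$

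uniformly in $\delta$. Marginally the $y_j$ are independent $N(0,1-v\omega_j)$. Under $N(0,I_n)$, the log likelihood ratio of this law is

$$(1+h)W-\tfrac12(1+h)^2A^2+o_P(1),\qquad W=-\frac\varepsilon2\sum\omega_j(y_j^2-1).$$

Here $W$ converges in law to $N(0,A^2)$, because $\max_j\varepsilon\omega_j\to0$. Thus the experiments converge weakly to that of observing $N(Ah,1)$.

For weakly convergent experiments, a compact decision space and a bounded continuous loss, the lower limit of the minimax risks is at least the minimax risk of the limit experiment (Le Cam [12, Chapter 7]). Therefore

$$\liminf\frac{M_*}{\varepsilon^2}\ge\beta^2J(\beta A)\ge\frac{\beta^2}{C_{IH}(1+A^2)}.$$

Let $\beta\uparrow1$ and, in the second case, $A\to\infty$. We obtain $\limsup M_Q/M_*\le C_{IH}$.

For the lower bound fix $A>0$, let $k\to\infty$, and put $\varepsilon=A\sqrt{2/k}$. Take $k^2$ coordinates with $s_j=2k^2\varepsilon$ and $k$ further coordinates with $s_j=1$. Then $k^2c_1\sim2/\varepsilon$ and $k^2c_1^2\to0$. For large $k$, (8) gives

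$$\kappa=\frac{2+k^2c_1^2}{2+k^2c_1}\sim\varepsilon,\qquad\kappa^2I=\frac{k^2c_1^2+k\kappa^2}2\to A^2.$$

By (26), $M_Q\sim\varepsilon^2/(1+A^2)$.

Let $Y_1$ and $Y_2$ be the averages of $y_j^2$ over the two blocks. Let $\psi$ be the estimator attaining $J(A)$. It is the posterior mean for a least favourable prior on $[-1,1]$, so it is continuous and bounded by one. Define

$$X=A\Big(\frac{1-Y_2/Y_1}\varepsilon-1\Big),\qquad\delta=Y_1\{1-\varepsilon-\varepsilon\psi(X)\}.$$

By equivariance we may take $\sigma=1$. For any sequence $\theta\in K$, write $|\theta_{(1)}|^2=k^2\varepsilon(1+h_k)$. Then $|h_k|\le1$ and $|\theta_{(2)}|^2\le1$, and we may assume that $h_k\to h$.

We have $Y_1=1+\varepsilon(1+h)+o(\varepsilon)$ in $L^2$, and $A(Y_2-1)/\varepsilon$ converges in law to $N(0,1)$. Hence $X$ converges in law to $N(Ah,1)$, and

$$(\delta-1)/\varepsilon=h-\psi(X)+o(1)\quad\text{in }L^2.$$

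It follows that $\limsup\varepsilon^{-2}\overline M(\delta)\le J(A)$. Thus $\liminf M_Q/M_*\ge1/\{(1+A^2)J(A)\}$, and $A>0$ was arbitrary. ∎

## References

[1] M. J. Buckley, G. K. Eagleson and B. W. Silverman, The estimation of residual variance in nonparametric regression, *Biometrika* **75** (1988), 189–199.

[2] G. Casella and W. E. Strawderman, Estimating a bounded normal mean, *Ann. Statist.* **9** (1981), 870–878.

[3] A. DasGupta, Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set, *Sankhyā A* **47** (1985), 326–332.

[4] D. L. Donoho, R. C. Liu and B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Ann. Statist.* **18** (1990), 1416–1437.

[5] D. L. Donoho and M. Nussbaum, Minimax quadratic estimation of a quadratic functional, *J. Complexity* **6** (1990), 290–323.

[6] T. Fujioka, Notes on minimax approaches in nonparametric regression, *Hiroshima Math. J.* **24** (1994), 55–62.

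[7] T. Fujioka, Minimax estimation of common variance in normal distributions when the mean vector is known to lie in an ellipsoid, *Hiroshima Math. J.* **29** (1999), 61–87.

[8] P. Hall and J. S. Marron, On variance estimation in nonparametric regression, *Biometrika* **77** (1990), 415–419.

[9] I. A. Ibragimov and R. Z. Hasminskii, On nonparametric estimation of the value of a linear functional in Gaussian white noise, *Theory Probab. Appl.* **29** (1984), 18–32.

[10] J. Kiefer, Invariance, minimax sequential estimation, and continuous time processes, *Ann. Math. Statist.* **28** (1957), 573–601.

[11] O. Kortbi and É. Marchand, Estimation of a multivariate normal mean with a bounded signal to noise ratio, arXiv:1204.6054 (2012).

[12] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York, 1986.

[13] P. Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, *Ann. Statist.* **13** (1985), 970–983.

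[14] V. Witkovský, Modified minimax quadratic estimation of variance components, *Kybernetika* **34** (1998), 535–543.
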